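# A Short Proof of La's Price of Anarchy Bound for Interdependent Security

Claude

*Autonomous unpublished manuscript*

**Abstract**—La studied a population game in which the nodes of a network protect themselves, buy insurance or do nothing while infections spread among them. Suppose that protection costs at least the expected loss it prevents from a direct attack. La showed that, under two conditions on the insurance contract, the price of anarchy is then at most one plus the average degree times the largest possible risk exposure. The original proof rests on structural theorems about equilibria and social optima. We derive the same bound from two elementary inequalities, without those theorems and without the conditions on the contract. When protection blocks infection completely, we also construct a contract showing that the bound is attained and that the hypothesis on the cost of protection cannot be weakened.

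**Index Terms**—Insurance, interdependent security, population game, price of anarchy.

## I. Introduction

A node that neglects its own security endangers its neighbors, and a selfish node ignores this harm when it decides whether to pay for protection. The resulting inefficiency is measured by the *price of anarchy* (POA) [6], the largest ratio of the social cost at a Nash equilibrium (NE) to the minimum social cost.

La [8] examined this ratio in a population game where nodes are grouped by degree and infections travel up to $K$ hops. The analysis there culminates in the bound [8, Theorem 7]

$$\mathrm{POA}\le 1+d_{\rm avg}\,e_{\max}.$$

Here $d_{\rm avg}$ is the average degree, and $e_{\max}$ is the risk exposure through one neighbor when nobody is protected. The bound assumes that protection costs at least the expected loss it prevents from a direct attack.

The original proof compares an NE with a social optimum, population by population, and so it needs the structure of both. Our observation is that this comparison is unnecessary. A node that chooses protection finds it no worse than doing nothing, and this fact alone controls the social cost at an NE.

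Our contributions are the following.

1. We prove La's bound in full, under the same hypothesis on the cost of protection, by two displayed inequalities. The proof invokes no earlier result. It applies to every insurance contract, whereas [8] restricts the contract.

2. Suppose that protected nodes cannot be infected. For every degree distribution, we give a contract, admissible in [8], for which the POA equals the bound when the hypothesis holds with equality. For every smaller positive cost of protection, the same construction exceeds the bound.

The other results of [8], on degree thresholds and cascade probability, are neither used nor reproved here.

Section II reviews earlier work, and Section III defines the game. The theorems appear in Section IV, an example in Section V and closing remarks in Section VI. The appendices contain the proofs.

## II. Related Literature

The only earlier proof of the bound that we know is in [8, Appendix D]. It begins with the fact that every population protects at least as much at the optimum as at an NE. This fact is assembled from four theorems of [8]:

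- equilibria have a degree threshold (Theorem 1);
- all equilibria have the same protected masses (Theorem 2);
- optima have a degree threshold (Theorem 4);
- the total protected mass at an NE is at most that at the optimum (Theorem 6).

Theorem 4 is proved by an exchange argument. For the other three, the reader is referred to similar arguments in a companion manuscript, which we have not consulted. The proof then expands the difference of the two social costs, estimates it in two cases, and divides by a lower bound on the optimal cost. We keep that lower bound, which is (8) below, and replace everything else by the single inequality (7). La's later study of continuous security investments [9] quotes the bound from [8].

The principle behind (7) is standard: a player's equilibrium cost is at most the cost of any deviation, and such inequalities can be summed over the players (see, e.g., [11]). Its closest use known to us is by Aspnes, Chang and Yampolskiy [1]. In their inoculation game with $n$ nodes, inoculation cost $C$ and infection loss $L$, every NE costs at most $n\min\{C,L\}$. DiCicco, Poskanzer and Reichman record this in [2, Corollary 1] and combine it with a separate lower bound on the optimum. Our proof follows the same pattern. What we add is that, in La's game, deviating to *no action* gives exactly the sharp bound, even though an insured node's private cost differs from its contribution to the social cost.

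The POA of other security games is studied by Jiang, Anantharam and Walrand [4], Kumar et al. [7], and Lelarge and Bolot [10]; the general framework goes back to Kunreuther and Heal [5]. Our tight example uses the familiar fact that insurance can displace a node's own effort to reduce its losses [3], [13].

## III. Model and Problem Formulation

The model is that of [8], and we largely keep its notation.

### A. Population game

Let $\mathcal D=\{1,\dots,D_{\max}\}$. The nodes of degree $d\in\mathcal D$ form a continuum of mass $m_d>0$, with $\sum_d m_d=1$. Put

$$\mathbf m=(m_d;\ d\in\mathcal D),\qquad d_{\rm avg}=\sum_d d\,m_d,\qquad w_d=\frac{d\,m_d}{d_{\rm avg}}.$$

**i. Social states.** Each node chooses protection ($P$), no action ($N$) or insurance ($I$). A *social state* $\mathbf x$ lists the masses $x_{d,a}\ge0$ of degree-$d$ nodes choosing action $a$, subject to $x_{d,P}+x_{d,N}+x_{d,I}=m_d$.

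**ii. Risk exposure.** Each node is attacked directly with probability $\tau_{DA}\in(0,1]$. An attack infects a protected node with probability $p_P$ and any other node with probability $p_U$, where $0\le p_P<p_U\le1$. Thus an attack infects a random node of degree $d$ with probability

$$q_d(\mathbf x)=\frac{x_{d,P}\,p_P+(m_d-x_{d,P})\,p_U}{m_d}\in[0,p_U].$$

An infected node attacks each neighbor with probability $\beta_{IA}\in(0,1]$, and an infection travels at most $K\ge1$ hops. The *risk exposure* through one neighbor is defined as

$$e(\mathbf x)=\Big(\beta_{IA}\sum_d w_d\,q_d(\mathbf x)\Big)\sum_{k=0}^{K-1}\Big(\beta_{IA}\sum_d w_d\,(d-1)\,q_d(\mathbf x)\Big)^{k}.$$

This is a polynomial in the $q_d$ with nonnegative coefficients. Hence

$$0\le e(\mathbf x)\le e_{\max}:=\beta_{IA}\,p_U\sum_{k=0}^{K-1}\Big(\frac{\beta_{IA}\,p_U}{d_{\rm avg}}\sum_d d(d-1)m_d\Big)^{k},\tag{1}$$

and $e(\mathbf x)=e_{\max}$ when nobody is protected.

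**iii. Costs.** The expected loss per attack is $L_P$ for a protected node and $L_U$ for any other node, where $0\le L_P<L_U$. Write $\Delta L=L_U-L_P$. Protection costs $c_P$, and the insurance premium is $c_I$. The costs of a degree-$d$ node are

$$
\begin{aligned}
\mathbf C_{d,P}(\mathbf x)&=\tau_{DA}\big(1+d\,e(\mathbf x)\big)L_P+c_P,\\
\mathbf C_{d,N}(\mathbf x)&=\tau_{DA}\big(1+d\,e(\mathbf x)\big)L_U,\\
\mathbf C_{d,I}(\mathbf x)&=\mathbf C_{d,N}(\mathbf x)+c_I-Ins(\mathbf x,d),
\end{aligned}\tag{2}
$$

where $Ins(\mathbf x,d)$ is the insurance payout. In [8] the payout has the form

$$Ins(\mathbf x,d)=\min\big\{Cov_{\max},\ \xi_{\rm cov}\,(\mathbf C_{d,N}(\mathbf x)-ded)^+\big\},\tag{3}$$

with cap $Cov_{\max}$, deductible $ded$ and coverage level $\xi_{\rm cov}\in(0,1]$. Assumption 2 of [8] further requires

$$L_P<(1-\xi_{\rm cov})L_U\qquad\text{and}\qquad c_P>c_I+ded.\tag{4}$$

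We call a contract *admissible* if it satisfies (3) and (4).

### B. Nash equilibria and social cost

A state $\mathbf x^\star$ is an NE if, for every degree $d$ and action $a$,

$$x^\star_{d,a}>0\quad\Longrightarrow\quad \mathbf C_{d,a}(\mathbf x^\star)=\min_{a'}\mathbf C_{d,a'}(\mathbf x^\star).\tag{5}$$

An NE exists whenever the costs are continuous in the state [12, Theorem 2.1.1], although our proofs do not need this fact.

The *social cost* is the total cost to the nodes and the insurer. Premiums and payouts cancel in this total, leaving

$$SC(\mathbf x)=\sum_d\Big(x_{d,P}\,\mathbf C_{d,P}(\mathbf x)+(m_d-x_{d,P})\,\mathbf C_{d,N}(\mathbf x)\Big).\tag{6}$$

The POA is the supremum of $SC(\mathbf x^\star)/\min_{\mathbf x}SC(\mathbf x)$ over all NEs $\mathbf x^\star$.

## IV. Main Analytical Results

### A. Price of anarchy

**Theorem 1** (La [8, Theorem 7], for admissible contracts). *Suppose $c_P\ge\tau_{DA}\,\Delta L$. Let $\mathbf m$, $K$, $\beta_{IA}$, the premium $c_I$ and the payout function $Ins$ be arbitrary. Then every NE $\mathbf x^\star$ and every social state $\mathbf x$ satisfy*

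$$\frac{SC(\mathbf x^\star)}{SC(\mathbf x)}\ \le\ 1+d_{\rm avg}\,e(\mathbf x^\star)\ \le\ 1+d_{\rm avg}\,e_{\max}.$$

*Proof:* See Appendix A. ∎

Taking $\mathbf x$ to be a social optimum gives La's statement. The proof also explains the form of the bound. An NE costs no more than a network in which nobody is protected. No state costs less than that network would if infections did not spread. The ratio of these two costs is $1+d_{\rm avg}\,e_{\max}$.

### B. Tightness

The bound is stated to be tight in [8], where a numerical example comes close to it. The next theorem gives exact examples and shows that the hypothesis on $c_P$ is needed. It plays no part in the proof of Theorem 1.

**Theorem 2.** *Suppose $p_P=0$ and $0<c_P\le\tau_{DA}\,\Delta L$. For any $\mathbf m$, $K$ and $\beta_{IA}$, there is an admissible contract for which the game has a unique NE and*

$$\mathrm{POA}=\frac{\tau_{DA}L_U}{\tau_{DA}L_P+c_P}\,\big(1+d_{\rm avg}\,e_{\max}\big).$$

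*Proof:* See Appendix B. ∎

The first factor equals one when $c_P=\tau_{DA}\Delta L$ and exceeds one when $c_P$ is smaller. The contract makes every node prefer insurance to protection. The insurer loses money on it, which the model allows because the contract is exogenous.

## V. Numerical Results

The following instance of Theorem 2 can be checked by hand. Take

$$\mathbf m=(\tfrac14,\tfrac12,\tfrac14),\quad K=5,\quad \beta_{IA}=0.8,\quad \tau_{DA}=p_U=1,\quad p_P=0.$$

Then $d_{\rm avg}=2$ and $e_{\max}=4$, so the bound is $9$. Let $L_U=100$, $L_P=48$ and $c_P=52$. The contract of Appendix B has $\xi_{\rm cov}=0.5$, $c_I=ded=13$ and $Cov_{\max}=1300$.

**Table I.** Costs when every node is insured.

| $d$ | $\mathbf C_{d,I}$ | $\mathbf C_{d,P}$ | $\mathbf C_{d,N}$ |
|---|---|---|---|
| 1 | 269.5 | 292 | 500 |
| 2 | 469.5 | 484 | 900 |
| 3 | 669.5 | 676 | 1300 |

Table I shows that universal insurance is an NE, with social cost $900$. Universal protection costs $100$, so the bound is attained.

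Theorem 1 also covers the example of [8, Section V-C], where $c_P=88$ and $\tau_{DA}\Delta L=81$. That example lies just outside (4), since it has $(1-\xi_{\rm cov})L_U=4.75$ and $L_P=5$.

## VI. Conclusions

When $c_P\ge\tau_{DA}\Delta L$, La's bound follows from the definition of an NE and the range of the risk exposure. Degree thresholds, uniqueness and underinvestment are not needed for it. The propagation model enters only through $0\le e\le e_{\max}$, so the same proof applies to costs of the form (2) with any bounded nonnegative exposure function.

## Appendix A: Proof of Theorem 1

By (5), $\mathbf C_{d,P}(\mathbf x^\star)\le\mathbf C_{d,N}(\mathbf x^\star)$ whenever $x^\star_{d,P}>0$. Substituting this into (6) gives

$$SC(\mathbf x^\star)\le\sum_d m_d\,\mathbf C_{d,N}(\mathbf x^\star)=\tau_{DA}L_U\big(1+d_{\rm avg}\,e(\mathbf x^\star)\big).\tag{7}$$

Since $e(\mathbf x)\ge0$ and $c_P\ge\tau_{DA}\Delta L$, we have $\mathbf C_{d,N}(\mathbf x)\ge\tau_{DA}L_U$ and $\mathbf C_{d,P}(\mathbf x)\ge\tau_{DA}L_P+c_P\ge\tau_{DA}L_U$. The social cost (6) is an average of these costs, so

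$$SC(\mathbf x)\ge\tau_{DA}L_U>0.\tag{8}$$

Divide (7) by (8), and use $e(\mathbf x^\star)\le e_{\max}$ from (1). ∎

## Appendix B: Proof of Theorem 2

Put $\bar n=\tau_{DA}(1+D_{\max}e_{\max})$ and $\delta=c_P/(2\bar n)$. Since $\bar n\ge\tau_{DA}$, we have $0<\delta\le\Delta L/2$. Use the payout (3) with

$$\xi_{\rm cov}=\frac{\Delta L-\delta}{L_U}\in(0,1),\qquad c_I=ded=\frac{c_P}{4},\qquad Cov_{\max}=\bar nL_U.$$

Then $(1-\xi_{\rm cov})L_U=L_P+\delta$ and $c_I+ded=c_P/2$, so (4) holds.

Fix a state $\mathbf x$ and a degree $d$, and let $n=\tau_{DA}(1+d\,e(\mathbf x))$. By (1), $\tau_{DA}\le n\le\bar n$. Therefore $ded\le nL_U\le Cov_{\max}$, and the payout equals $\xi_{\rm cov}(nL_U-ded)$. Using $n\delta\le c_P/2$ and $c_P\le n\Delta L$, we obtain

$$
\begin{aligned}
\mathbf C_{d,I}(\mathbf x)&=n(L_P+\delta)+(1+\xi_{\rm cov})\frac{c_P}{4}\\
&<nL_P+c_P=\mathbf C_{d,P}(\mathbf x)\le nL_U=\mathbf C_{d,N}(\mathbf x).
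\end{aligned}\tag{9}
$$

Insurance is thus strictly best for every degree at every state, so the unique NE is the state in which every node is insured. Its exposure is $e_{\max}$, and its social cost is $\tau_{DA}L_U(1+d_{\rm avg}\,e_{\max})$.

By (9), every cost appearing in (6) is at least $\tau_{DA}L_P+c_P$, and hence so is the social cost of every state. Universal protection attains this value, because $p_P=0$ makes its exposure zero. The ratio of the two social costs is the one claimed. ∎
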